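# Generalized Covering Bounds from the Weight Hierarchy, Without the Chain Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langton and Raviv bounded the generalized covering radii of a chained code in terms of its generalized Hamming weights. Their bound is never below half the redundancy. We show that the weight hierarchy can force much smaller radii, with no chain condition. For every binary linear code of redundancy at least two, we bound all generalized covering radii by the hierarchy of the dual code. When this hierarchy is close to the Singleton bound, the result matches the ball-covering bound up to a factor polynomial in $\log\log n$.

We also consider codes over any field $\mathbb F_q$ which have fixed rate and a hierarchy that asymptotically meets the Singleton bound. If $q^t$ is large enough in terms of the rate, such codes asymptotically attain the $t$-th ball-covering bound on all but an exponentially small fraction of inputs. They attain it on all inputs once a constant number of generators is added.

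## I. Introduction

The $t$-th generalized covering radius $R_t(C)$ of an $[n,k]_q$ code measures how many stored symbols must be read to answer $t$ linear queries together [1]. A ball-covering argument bounds it from below. The optimal asymptotic tradeoff with the rate was determined in [2], but it remains difficult to tell whether a given code covers well.

Langton and Raviv [3], extending a bound of Janwa and Lal [4], approached this question through generalized Hamming weights (GHWs) [5]. Their bound requires the chain condition, and it is always at least $(1-q^{-t})(n-k)$. The ball-covering bound is much smaller in two regimes.

- At high rates, it is of order $t(n-k)/\log_q\frac{n}{n-k}$ for fixed $t$.
- At a fixed rate, it lies below $n-k$ by order $n/t$ rather than $n/q^t$.

This raises the question of whether the weight hierarchy alone can force a code to cover almost optimally. We show that it can in both regimes.

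Our main result (Theorem 2) is that every binary linear code with $n-k\ge2$ satisfies
$$R_t(C)\le\Big(\log\log\frac{16n}{n-k}\Big)^{O(1)}\max_{1\le j<n-k}\frac{j}{1+\log_{2^t}\frac{n}{n-d_j(C^\perp)}}$$
for all $t$. Under a weak Singleton-type condition on a single GHW, the maximum is within a constant factor of the ball-covering bound (Corollary 1). The improvement over [3] is then nearly logarithmic in $n/(n-k)$ for fixed $t$.

Our second result (Theorem 3) concerns fixed rates and sufficiently large $q^t$. For hierarchies that asymptotically meet the Singleton bound, it gives the exact ball-covering constant for almost all inputs, and for all inputs in a slightly larger code.

Earlier general bounds of this kind use the dual distance, both for the covering radius [6] and for covering almost all inputs [7], [8]. Ours remain effective when the dual code has many light codewords. The relation between GHWs and generalized covering radii in the opposite direction is studied in [9]. Transfers from erasure performance to error correction appear in [10], [11].

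Theorem 2 relies on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [12]. The main new step is Lemma 1, which shows that if a sum of random parity-check columns has low entropy, then many columns lie in a small subspace.

Unlike [3], we do not obtain an efficient covering algorithm. We also leave open whether the $\log\log$ factor is necessary, and whether Theorem 3 holds for small $q^t$.

## II. Preliminaries

Logarithms and entropies are in base 2 unless indicated otherwise. Constants in $O(\cdot)$ are absolute. We write $N=n-k$ and $Q=q^t$. The *columns* of $C$ are the $n$ columns of a fixed full-rank parity-check matrix, counted with multiplicity.

### A. The Generalized Covering Radius

**Definition 1** [1]. $R_t(C)$ is the least $r$ such that any $t$ vectors of $\mathbb F_q^N$ lie in the span of some $r$ columns.

In particular $R_t(C)\le N$. Let $C_t$ be the code over $\mathbb F_Q$ with the same parity-check matrix. A basis of $\mathbb F_Q$ over $\mathbb F_q$ identifies $t$-tuples of words with vectors of $\mathbb F_Q^n$, and $R_t(C)=R_1(C_t)$ [1].

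### B. Generalized Hamming Weights

**Definition 2** [5]. $d_r(C)$ is the least support size of an $r$-dimensional subcode, and $d_0=0$.

These weights are strictly increasing, and those of $C$ determine those of $C^\perp$ [5]. Put
$$m_j=n-d_j(C^\perp).$$
Then $m_j$ is the largest number of columns in a subspace of codimension $j$.

**Theorem 1** [3]. If $C$ satisfies the chain condition, then
$$R_t(C)\le\mu_t(C)=n-\sum_{r=1}^k\lceil (d_r-d_{r-1})/Q\rceil .$$

Since $\lceil x/Q\rceil\le1+(x-1)/Q$ for integers $x$, we always have $\mu_t(C)\ge(1-1/Q)N$.

### C. Entropy

A *source* on a finite $\mathbb F_2$-space $G$ is a random vector $X\in G$ together with finitely valued side information $S$, which may be trivial. Write
$$h(X)=\mathrm H(X\mid S),\qquad \Delta(X)=\dim G-h(X).$$

A subspace $V$ defines two further sources.

- The *quotient* $X/V$ is the coset $X+V$, with side information $S$.
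- The *fiber* $X_V$ is the $V$-component of $X$ along a fixed complement of $V$, with side information $(S,X+V)$.

The chain rule gives $h(X)=h(X/V)+h(X_V)$, and the same identity holds for $\Delta$.

**Definition 3.** A source is *$\phi$-rich* if $h(X/V)\ge\phi\operatorname{codim}V$ for every subspace $V$.

We also use Marton's inequality [13]. If $\mu$ is a distribution on $i$-tuples and $\mu'$ is a product distribution, then they can be coupled with expected Hamming distance at most $\sqrt{i\,D(\mu\|\mu')}$.

## III. The Bound

For a binary code with $N\ge2$, define
$$\nu_t(C)=\max_{1\le j<N}\frac{j}{1+t^{-1}\log(n/m_j)}.$$

**Theorem 2.** There is an absolute constant $c_0$ such that every binary linear code with $N\ge2$ satisfies, for all $t\ge1$,
$$R_t(C)\le\big(\log\log(16n/N)\big)^{c_0}\,\nu_t(C).$$

The proof has three steps. The hierarchy forces a short sum of random columns to have substantial entropy in every large quotient. Longer sums are then nearly uniform, and three nearly uniform sums can be coupled to approximate any syndrome.

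### A. Finding a dense subspace

**Lemma 1.** There is an absolute constant $c_1$ with the following property. Let $\pi$ be a distribution on at most $n$ vectors of an $\mathbb F_2$-space. Suppose that a sum of $l$ independent samples has entropy at most $Kl$. Let $B\ge4$ be an integer with $1\le K\le B$ and $\log(n/l)\le B$. Then some subspace $V$ satisfies
$$\dim V\le1+(l-1)2^{c_1\log^2B},\qquad \pi(V)\ge2^{-6K}.$$

*Proof.* If $l=1$, take the span of the most likely vector. Assume $l\ge2$. We repeatedly reveal a long sum while keeping short groups of its summands nearly independent. The choice of scale by telescoping is in the spirit of the pinning lemma [14].

Let $S$ be side information about $Y\sim\pi$, and let $Y_1,Y_2,\ldots$ be copies of $Y$ which are independent given $S$. Put $Z_i=Y_1+\cdots+Y_i$ and
$$g(i)=\mathrm H(Z_i\mid S),\qquad \sigma(i)=g(i)-g(i-1),\qquad \bar\sigma(i)=g(i)/i.$$
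Since $\sigma(i)=\mathrm I(Y_1;Z_i\mid S)$, data processing shows that $\sigma$ is nonincreasing. Hence $\bar\sigma$ is nonincreasing and $0\le\sigma\le\bar\sigma$. Set $w=2^{14}B^3$.

*Claim.* Suppose that $\bar\sigma(i_0)\le K'$, where $i_0\ge l$ and $1/2\le K'\le B$. Then there is side information $S'$ with $\mathrm I(Y;S')\le \mathrm I(Y;S)+K'$, whose function $\bar\sigma'$ satisfies $\bar\sigma'(i)\le K'/2$ for some $i\in[i_0,(4w)^7i_0]$.

To prove this, choose $i\in\{i_0,4wi_0,\ldots,(4w)^7i_0\}$ with $\bar\sigma(i)-\bar\sigma(4wi)\le K'/8$. Then choose $L\in\{2i,3i,\ldots,(w+1)i\}$ with $\sigma(L-i)-\sigma(L)\le K'/w$. Both choices exist by telescoping. Since $2L\le4wi$,
$$\sigma(L)\ge\frac{g(2L)-g(L)}{L}=2\bar\sigma(2L)-\bar\sigma(L)\ge\bar\sigma(i)-K'/4 .$$

Take $Y=Y_1$ and $S'=(S,Z_L)$. The information about $Y$ increases by $\sigma(L)\le K'$. Moreover,
$$\mathrm H(Z_i\mid S')=g(i)+g(L-i)-g(L)\le g(i)-i\sigma(L)\le K'i/4.\tag{1}$$

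Given $S'$, the variables $Y_1,\ldots,Y_i$ have equal marginals. The expected divergence of their joint law from the product of these marginals is
$$g(L)-g(L-i)-i\sigma(L)\le i\big(\sigma(L-i)-\sigma(L)\big)\le iB/w .$$
By Marton's and Jensen's inequalities, they can be coupled to copies which are independent given $S'$, with at most $i\sqrt{B/w}$ disagreements on average.

The two sums then differ by the sum of a random subset of the support of $\pi$. This subset has expected size at most $xi$, where $x=2\sqrt{B/w}=1/(64B)$. Its entropy is therefore at most
$$xi\log\frac{e(n+xi)}{xi}\le xi\big(B+\log(2e/x)\big)\le i/8\le K'i/4 .$$
Together with (1), this proves the claim.

Start with trivial $S$ and apply the claim with $K'=K,K/2,\ldots$, until the average entropy is at most $1/2$. At most $\log B+2$ applications are needed. We obtain $S$ and an integer $J\le l\,2^{O(\log^2B)}$ with
$$\mathrm I(Y;S)\le2K,\qquad g(J)\le J/2 .$$

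Given $S$, draw $2J$ independent samples $Y_1,Y_1',\ldots,Y_J,Y_J'$. Let $W_i$ be the span of $Y_1+Y_1',\ldots,Y_i+Y_i'$. Choose one member of each pair by a fair coin, and add the chosen vectors. The sum is distributed as $Z_J$. Given all the pairs, it is uniform on a coset of $W_J$. Thus $\mathbb E\dim W_J\le J/2$.

Consequently, for some $i$, the subspace $W=W_{i-1}+\langle Y_i'\rangle$ contains $Y_i$ with probability at least $1/2$. It has dimension at most $J$, and conditional independence gives $\mathrm I(Y_i;W)\le2K$.

Let $\beta=\max_{\dim V\le J}\pi(V)$. If $Y_i$ and $W$ were independent, the event $Y_i\in W$ would have probability at most $\beta$. Data processing therefore gives $2K\ge\frac12\log(1/\beta)-1$, so $\beta\ge2^{-6K}$. Since $l\le2(l-1)$, the dimension bound follows. ∎

### B. From entropy to covering

The following lemma is proved in Appendix A.

**Lemma 2.** Let $0<\phi,\epsilon\le1$, and let $X$ be a $\phi$-rich source on $G$. For some
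$$m\le\phi^{-1}\big(\log(4/\phi)\log(4/\epsilon)\big)^{O(1)},$$
the sum of $m$ independent copies of $X$ has entropy at least $(1-\epsilon)\dim G$.

The next lemma passes to worst-case targets by a sequential coupling, as in [13].

**Lemma 3.** Let $A$ span a finite $\mathbb F_2$-space $G$. Let $Z$ be a random vector which is always a sum of at most $L$ elements of $A$. Then every vector of $G$ is a sum of at most $3L+39\Delta(Z)$ elements of $A$.

*Proof.* Use coordinates in a basis contained in $A$, and fix a target $z$. We generate three copies of $Z$, one coordinate at a time. Let $\beta_1,\beta_2,\beta_3$ be the biases $\mathbb E(-1)^{\text{bit}}$ of their $i$-th bits, each conditioned on the earlier bits of its own copy.

If all $|\beta_a|\le1/3$, choose a triple $(x_1,x_2,x_3)$ with sum $z_i$ with probability
$$\tfrac14\Big(1+\sum_a\beta_a(-1)^{x_a}\Big).$$
This has the required marginals. Otherwise, sample the three bits independently.

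A bit whose bias exceeds $1/3$ in absolute value has entropy less than $12/13$. By the chain rule, the second case occurs at most $39\Delta(Z)$ times on average. Thus, for some outcome, the sum of the three copies differs from $z$ in at most $39\Delta(Z)$ coordinates. Each of these is corrected by one basis vector. ∎

### C. Proof of Theorem 2

Write $\nu=\nu_t(C)$ and $\Lambda=\log(16n/N)\ge4$. Since $R_t\le N$, we may assume $N>200\nu$.

For $1\le j<N$, a random subspace of codimension $j$ contains each vector with probability at least $2^{-j-1}$. Hence $m_j\ge n2^{-2j}$, and $\nu\ge\frac13\min\{N-1,t\}$. Our assumption then forces $t\le3\nu$. Put $\rho=3\nu/t\ge1$. The definition of $\nu$ gives
$$\log(n/m_j)\ge t(j/\nu-1)\ge j/\rho\qquad(2\nu\le j<N).\tag{2}$$
For $j=\lfloor N/2\rfloor$ we have $m_j\ge N/2$. Thus (2) yields $N/\rho\le3\Lambda$, and so $\log(n/\rho)\le2\Lambda$.

Choose an integer $B=O(\Lambda)$ with $B\ge3\Lambda+c_1\log^2B$, and set
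$$M=2^{c_1\log^2B},\qquad l=\lceil\rho/M\rceil,\qquad \phi=\frac{l}{24\rho}.$$
Then $\log(n/l)\le B$ and $1/(24M)\le\phi\le1$. Let $X$ be the sum of $l$ independent uniformly chosen columns.

We claim that
$$h(X/V)>\phi\operatorname{codim}V\qquad\text{whenever }\operatorname{codim}V\ge72\nu.\tag{3}$$
Suppose this fails for a subspace $V$ of codimension $D\ge72\nu\ge24\rho$. Apply Lemma 1 in the quotient by $V$, with $K=D/(24\rho)\in[1,B]$. We obtain a subspace of $\mathbb F_2^N$ of codimension at least $D-1-\rho$ which contains at least $n2^{-D/(4\rho)}$ columns. Enlarging it to codimension $j=\lceil D/2\rceil$ contradicts (2).

Now choose $V$ maximizing $\phi\operatorname{codim}V-h(X/V)$. The maximum is nonnegative, so (3) gives $\operatorname{codim}V<72\nu$. For every $V'\subseteq V$, maximality gives
$$h(X/V')-h(X/V)\ge\phi\dim(V/V').$$
Thus $X_V$ is $\phi$-rich. Choose a complement $W$ of $V$ spanned by columns, and identify $V$ with $\mathbb F_2^N/W$.

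Apply Lemma 2 to $X_V$ with $\epsilon=\rho/N\ge1/(3\Lambda)$. Modulo $W$, a sum of
$$L=ml\le\rho(\log\Lambda)^{O(1)}$$
random columns has $\Delta\le\rho$. By Lemma 3, every syndrome is a sum of at most $3L+39\rho$ columns modulo $W$. Covering $t$ syndromes separately and adding the columns that span $W$, we obtain
$$R_t(C)\le72\nu+t(3L+39\rho)\le\nu(\log\Lambda)^{O(1)}.\qquad∎$$

## IV. Codes Near the Singleton Bound

The generalized Singleton bound states that $d_j(C^\perp)\le k+j$ [5]. We now consider codes which come close to it for one moderately small $j$.

### A. High rates

**Corollary 1.** Let $C$ be a binary linear code with $N\ge2$. Suppose that $d_j(C^\perp)\ge n-\sqrt{nN}$ for some $j\le N/\log(2n/N)$. Put
$$\beta_t=\frac{N}{1+t^{-1}\log(n/N)}.$$
Then, for every $t$,
$$\beta_t/6\le R_t(C)\le2\big(\log\log(16n/N)\big)^{c_0}\beta_t .$$

*Proof.* In the definition of $\nu_t$, the terms of index less than $j$ are at most $j\le\beta_t$. For $i\ge j$ we have $\log(n/m_i)\ge\frac12\log(n/N)$, so the remaining terms are at most $2\beta_t$. Theorem 2 gives the upper bound.

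For the lower bound, Definition 1 gives $\binom{n}{R_t}2^{tR_t}\ge2^{tN}$. With $y=N/R_t$, this implies $y\le1+t^{-1}\log(n/N)+\log(ey)$. Now use $\log(ey)\le y/2+2$. ∎

The hypothesis is much weaker than $d_j(C^\perp)\ge k$. By comparison, $\mu_t(C)\ge N/2$ for every code.

### B. Fixed rates

In this subsection $q$ is any prime power. Write
$$H_Q(p)=p\log_Q(Q-1)-p\log_Qp-(1-p)\log_Q(1-p).$$

**Theorem 3.** Fix $q$, $t$ and $0<\delta<1$. Let $p\in(0,1-1/Q)$ satisfy $H_Q(p)=1-\delta$, and assume that $p(1-p)>36/Q$. Consider a sequence of linear codes over $\mathbb F_q$ with
$$d_j(C^\perp)\ge(\delta-o(1))n\quad\text{for some }j=o(n).$$
For every $\epsilon>0$ and all sufficiently large $n$:

1. All but an $e^{-\epsilon^2n/2}$ fraction of $\mathbb F_Q^n$ is within distance $(p+\epsilon)n$ of $C_t$.
2. Some linear code $C'\supseteq C$ with $\dim C'\le k+t(1+2\epsilon^{-2}\ln Q)$ has $R_t(C')\le(p+\epsilon)n$.

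If the rate tends to $\delta$, then $p$ cannot be lowered in either statement.

For fixed $\delta$ and $Q\to\infty$,
$$p=1-\delta-\frac{H_2(\delta)+o(1)}{\log Q}.$$
The assumption on $p$ therefore holds for all sufficiently large $t$. When the rate tends to $\delta$, the saving below $N$ is of order $n/t$, whereas Theorem 1 saves at most $N/q^t$.

The proof uses the second moment of spherical noise, as in [8]. Here the weight distribution is controlled by the hierarchy.

**Lemma 4.** Let $w$ be an integer such that $p=w/n$ satisfies $p(1-p)\ge36/Q$. Put $s=\lceil nH_Q(p)\rceil$, and let $j$ be the largest index with $d_j(C^\perp)\le n-s$. Then at least a $Q^{-j-1}(n+1)^{-3}$ fraction of $\mathbb F_Q^n$ is within distance $w$ of $C_t$.

*Proof.* Every $s$ columns have rank at least $r=N-j$, over $\mathbb F_q$ and hence over $\mathbb F_Q$. Let $A_i$ count the words of weight $i$ in $C_t$. Double counting words and sets of size $a$ that contain their supports gives
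$$A_i\le Q^{a-r}\binom ni\Big/\binom ai\qquad(\max\{s,i\}\le a\le n).\tag{4}$$

Let $u,u'$ be independent uniform vectors of weight $w$. The number of such vectors is $T\ge Q^{s-1}/(n+1)$. Let $b_i$ be the probability that $u-u'$ equals a given vector of weight $i$. We show that
$$A_ib_i\le(n+1)^2Q^{1-r}\quad\text{for all }i.\tag{5}$$
For $i=0$ this follows from $b_0=1/T$ and $r\le s$. Write $\alpha=1-1/Q$.

*Case $1\le i\le\alpha s$.* Fix $u$ and count the changes in $i$ coordinates that preserve its weight. This shows that $T\binom nib_i$ is the coefficient of $x^iy^0$ in
$$(1+xy)^{n-w}\Big(1+\frac{Q-2}{Q-1}x+\frac{x}{(Q-1)y}\Big)^{w}.$$
Take $x=i/(s-i)\le Q-1$. Lemma 8 in Appendix B gives
$$T\binom nib_i\le x^{-i}(1+x)^s\le(s+1)\binom si.$$
Now use (4) with $a=s$.

*Case $\alpha s<i\le\alpha n$.* Take $a=\lfloor i/\alpha\rfloor$. Then $i$ is a mode of the binomial distribution with parameters $a$ and $\alpha$, so $\binom ai(Q-1)^i\ge Q^a/(n+1)$. Use (4) and $\binom ni(Q-1)^ib_i\le1$.

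*Case $i>\alpha n$.* Independent $Q$-ary symmetric noise of rate $p$ has weight $w$ with probability at least $1/(n+1)$. The difference of two noise symbols equals zero with some probability $f_0$, and each nonzero symbol with probability $f_1\le f_0$. By the AM–GM inequality,
$$b_i\le(n+1)^2f_0^{n-i}f_1^i\le(n+1)^2\big(f_0^{1-\alpha}f_1^{\alpha}\big)^n\le(n+1)^2Q^{-n}.$$
Now use $A_i\le Q^{n-r}$.

Summing (5), the syndromes of $u$ and $u'$ coincide with probability at most $(n+1)^3Q^{1-r}$. By Cauchy–Schwarz, at least $Q^{r-1}(n+1)^{-3}$ of the $Q^N$ syndromes occur. ∎

*Proof of Theorem 3.* Apply Lemma 4 with $w=\lfloor pn\rfloor$. Here $n-s=\delta n+o(n)$. Since the hierarchy is strictly increasing, the index $j$ in that lemma is $o(n)$. Thus a uniform vector is within distance $pn$ of $C_t$ with probability $e^{-o(n)}$.

Changing one coordinate changes this distance by at most one. McDiarmid's inequality [15] therefore bounds each tail at deviation $x$ from the mean by $e^{-2x^2/n}$. The lower tail shows that the mean is at most $pn+o(n)$. The upper tail then gives part 1.

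For part 2, choose $b=\lfloor2\epsilon^{-2}\ln Q\rfloor+1$ independent uniform vectors $z_1,\ldots,z_b\in\mathbb F_Q^n$. (Random translates are a standard device; compare [7].) A fixed vector is farther than $(p+\epsilon)n$ from every $z_i+C_t$ with probability less than $Q^{-n}$. Some choice therefore covers the whole space. Adjoin to $C$ the $t$ components over $\mathbb F_q$ of each $z_i$.

Finally, a ball of radius $p'n$ with $p'<p$ has at most $Q^{nH_Q(p')}$ elements. At rate $\delta+o(1)$, such balls cover an exponentially small fraction of the space. ∎

**Remark 1.** One cannot always take $C'=C$. For square $q$, algebraic geometry codes [16] of any fixed intermediate rate can be built on curves of genus $g\sim n/(\sqrt q-1)$. They have $d_1(C^\perp)\ge k-g+1$. They also lie properly in codes of minimum distance at least $N-g$, so $R_1(C)\ge N-g$. For large $q$ and $\delta=\lim(k-g)/n$, this exceeds $pn$ by a positive multiple of $n$.

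## Appendix A. Proof of Lemma 2

The use of sums, fibers and four independent copies comes from [12]. Closely related results are the moderate-doubling theorem of [17] and the rapid-mixing theorem of [18]. We prove the quantitative form needed here.

For independent $T,T'$, the Ruzsa distance is
$$d[T;T']=\mathrm H(T+T')-\tfrac12\mathrm H(T)-\tfrac12\mathrm H(T').$$
It depends only on the two distributions and satisfies the triangle inequality. If $U_V$ is uniform on a subspace $V$, then
$$2d[T;U_V]=h(T/V)+\Delta(T_V).\tag{6}$$

**Theorem 4** [12, Thm. 1.8 and Lemma A.2]. In a finite $\mathbb F_2$-space:

1. For any $T,T'$, some subspace $V$ has $d[T;U_V]\le6d[T;T']$.
2. For possibly dependent $T,T'$ with sum $Z$,
$$\mathbb E_z\,d[(T\mid Z=z);(T'\mid Z=z)]\le3\mathrm I(T;T')+2\mathrm H(Z)-\mathrm H(T)-\mathrm H(T').$$

Let $(X_i,S_i)$ be independent copies of a source. As in [19], define
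$$X^-=(X_1+X_2\mid S_1,S_2),\qquad X^+=(X_1\mid X_1+X_2,S_1,S_2).$$
The definitions and the chain rule give
$$h(X^+)+h(X^-)=2h(X),\qquad h(X^+)\le h(X),\tag{7}$$
$$h(X^-/V)=h((X/V)^-),\qquad h((X^+)_V)=h((X_V)^+).\tag{8}$$
Conditioning on both $X_1+V$ and $X_2+V$, rather than on their sum alone, gives
$$h(X^-)\ge h((X/V)^-)+h((X_V)^-).\tag{9}$$

Write $\omega$ for the side information of $X^+$, and $P_\omega$ for the conditional law of $X_1$ given $\omega$.

**Lemma 5.** The quantity $J=h(X^{-+})-h(X^{+-})$ is nonnegative. For independent $\omega,\omega'$, there are subspaces $V=V(\omega,\omega')$ with
$$\mathbb E\,h(P_\omega/V)\le36J,\quad \mathbb E\,h(P_{\omega'}/V)\le36J,\quad \mathbb E\dim V\le h(X^{+-})+36J .$$

*Proof.* Condition on $S_1,\ldots,S_4$ and $X_1+\cdots+X_4$. By symmetry, the variables $X_1+X_3$, $X_2+X_3$ and $X_1+X_2$ have equal conditional entropies, and each pair has conditional mutual information $J$.

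Given also $X_1+X_2$, the first two variables are translates of one another. The first has law $T=P_\omega*P_{\omega'}$, where $\omega=(X_1+X_2,S_1,S_2)$ and $\omega'=(X_3+X_4,S_3,S_4)$. Theorem 4(2) gives $\mathbb E\,d[T;T]\le3J$. By Theorem 4(1) and (6), we can choose $V$ so that
$$\mathbb E[h(T/V)+\Delta(T_V)]\le36J.$$
The claims follow because convolution does not decrease entropy and $\dim V\le h(T)+\Delta(T_V)$. ∎

We treat sources of low and high entropy in parallel, using the following notation for each subspace $V$.

| Case | $f$ | head | tail | $X^\downarrow$ | $X^\uparrow$ |
|---|---|---|---|---|---|
| sparse | $h$ | $X_V$ | $X/V$ | $X^+$ | $X^-$ |
| flat | $\Delta$ | $X/V$ | $X_V$ | $X^-$ | $X^+$ |

Call $X$ *$(\eta,s)$-small* if every head, of ambient dimension $a$, has $f(\text{head})\le\eta a+s$. Let $\vartheta(\eta)$ be the least constant such that $f(X^\downarrow)\le\vartheta(\eta)f(X)$ for all $(\eta,0)$-small sources, in all dimensions. This function is nondecreasing and at most 1.

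**Lemma 6.** In either case, let $X$ be $(\eta,0)$-small. Put $\theta=\vartheta(8\eta)$ and $\gamma=\theta f(X)-f(X^\downarrow)\ge0$. Then $X^\downarrow$ is $(\eta,0)$-small, $X^\uparrow$ is $(4\eta,\gamma)$-small, and
$$f(X^{\uparrow\downarrow})\le\theta f(X^\uparrow)+2\gamma,\qquad J\le4\gamma.$$

*Proof.* By the chain rule, a head of a tail corresponds to a larger head of the original source. Its dimension and its value of $f$ are the differences between those of the larger head and the original head.

We first show that every $(\eta,s)$-small source $Y$ satisfies
$$f(Y^\downarrow)\le\vartheta(2\eta)f(Y)+2s.\tag{10}$$
Choose a head maximizing $f(\text{head})-2\eta a$. Then $2\eta a\le f(\text{head})\le\eta a+s$, so $f(\text{head})\le2s$. By maximality, the tail is $(2\eta,0)$-small. Equations (7) and (9) give $f(Y^\downarrow)\le f(\text{head}^\downarrow)+f(\text{tail}^\downarrow)$, which proves (10).

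The assertion about $X^\downarrow$ follows from (7) and (8). Next fix a head of $X$, of dimension $a$. Its tail is $(\eta,\eta a)$-small. By (7), (8) and (10), the corresponding head of $X^\uparrow$ has $f$-value
$$f(X^\uparrow)-f(\text{tail}^\uparrow)=2f(\text{head})+f(\text{tail}^\downarrow)-f(X^\downarrow)\le4\eta a+\gamma .$$
Applying (10) to $X^\uparrow$ gives the bound on $f(X^{\uparrow\downarrow})$. Finally, in both cases,
$$J=f(X^{\uparrow\downarrow})+f(X^{\downarrow\downarrow})-2f(X^\downarrow)\le2\theta f(X)+2\gamma-2f(X^\downarrow)=4\gamma.\qquad∎$$

**Lemma 7.** For $\eta\le1/2$, we have $\vartheta_{\rm sparse}(\eta)=O(1/\log(1/\eta))$ and $\vartheta_{\rm flat}(\eta)=O(\eta^{c})$, where $c>0$ is absolute.

*Proof.* By monotonicity, we may take $\eta=8^{-i}$ with $i\ge1$. Let $X$ be $(\eta,0)$-small. Use the notation of Lemmas 5 and 6, and put $b=144\gamma\ge36J$.

*Sparse case.* Let $\omega,\omega',\omega''$ be independent, and take $V=V(\omega'',\omega')$. For independent $Y\sim P_\omega$ and $Y'\sim P_{\omega'}$,
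$$\mathrm H(Y\mid Y+Y')\le h(P_{\omega'}/V)+h((P_\omega)_V).$$
The subspace $V$ is independent of $\omega$, and $X^+$ is $(\eta,0)$-small. Averaging therefore gives
$$h(X^{++})\le b+\eta\big(h(X^{+-})+b\big)\le2b+2\eta h(X).$$
On the other hand, $J\ge0$ and Lemma 6 give
$$2h(X^+)-h(X^{++})\le h(X^{-+})\le\theta\big(2h(X)-h(X^+)\big)+2\gamma .$$
Hence $\theta h(X^+)\le292\gamma+2\eta h(X)$.

If $h(X)>0$, the ratio $x=h(X^+)/h(X)\le\theta$ thus satisfies $x^2\le292(\theta-x)+2\eta$. Taking the supremum,
$$\vartheta(\eta)^2+292\,\vartheta(\eta)\le292\,\vartheta(8\eta)+2\eta .$$
Induction gives $\vartheta(8^{-i})\le600/i$.

*Flat case.* Write $\Delta=\Delta(X)$ and $u=1/\eta$. Take independent $\omega',\omega_1,\ldots,\omega_u$. Set $V_r=V(\omega_r,\omega')$ and $F_r=V_1\cap\cdots\cap V_r$, with $F_0=G$. Subadditivity of entropy gives
$$\operatorname{codim}F_u\le\Delta(P_{\omega'})+\sum_r h(P_{\omega'}/V_r).$$
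Thus $\mathbb E\operatorname{codim}F_u\le2\Delta+ub$. For some $r$, it follows that $\mathbb E\dim(F_{r-1}/F_r)\le2\eta\Delta+b$.

Passing to the further quotient by $V_r+F_{r-1}$ shows that
$$\Delta(P_{\omega_r}/F_{r-1})\ge\operatorname{codim}V_r-\dim(F_{r-1}/F_r)-h(P_{\omega_r}/V_r).$$
Since $h(X^{+-})\le h(X^-)$, the right side has expectation at least $\Delta(X^-)-2\eta\Delta-3b$. Since $F_{r-1}$ is independent of $\omega_r$ and $X^+$ is $(4\eta,\gamma)$-small, the left side has expectation at most $8\eta\Delta+4b+\gamma$.

Therefore $\Delta(X^-)\le10\eta\Delta+1009\gamma$, which gives
$$1010\,\vartheta(\eta)\le1009\,\vartheta(8\eta)+10\eta .$$
Hence $\vartheta(8^{-i})$ decays exponentially in $i$. ∎

*Proof of Lemma 2.* We give three estimates for the richness of $X^-$ when $X$ is $\phi$-rich. Quotients of $\phi$-rich sources are $\phi$-rich. By (8), it suffices in each case to bound the total entropy of $X^-$.

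*(a) $X^-$ is $(2-\vartheta_{\rm sparse}(2\phi))\phi$-rich.* Choose $V$ maximizing $h(X_V)-2\phi\dim V$. Then $h(X_V)\ge2\phi\dim V$, and $X/V$ is $(2\phi,0)$-small in the sparse sense. By (7) and (9),
$$h(X^-)\ge2\phi\dim V+\big(2-\vartheta_{\rm sparse}(2\phi)\big)\phi\operatorname{codim}V.$$

*(b) $X^-$ is $\phi'$-rich, where $1-\phi'=(1-\phi)(1-\phi/14)$.* The difference $D=h(X^-)-h(X)$ is the average Ruzsa distance between two independently chosen conditional laws of $X$. Fix one such law whose average distance to the others is at most $D$. By Theorem 4(1), it is within $6D$ of some $U_V$. The triangle inequality and (6) give
$$\phi\Delta(X)\le h(X/V)+\Delta(X_V)\le14D.$$
Thus $\Delta(X^-)\le(1-\phi/14)\Delta(X)$.

*(c) If $\phi=1-\eta$, then $X^-$ is $(1-\eta\,\vartheta_{\rm flat}(\eta))$-rich.* This holds because $(1-\eta)$-rich means $(\eta,0)$-small in the flat sense.

Now iterate $X\mapsto X^-$. By (a) and Lemma 7, each step decreases $y=\log(1/\phi)$ by $1-O(1/y)$. The richness therefore reaches an absolute positive constant within $\log(1/\phi)+O(\log\log(4/\phi))$ steps.

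By (b), a bounded number of further steps brings $\eta=1-\phi$ below a suitably small absolute constant. By (c) and Lemma 7, each subsequent step replaces $\eta$ by at most $\eta^{1+c/2}$. Another $O(\log\log(4/\epsilon))$ steps give $\eta\le\epsilon$.

Each step doubles the number of summands, and discarding the side information does not decrease entropy. ∎

## Appendix B. An Inequality for Lemma 4

**Lemma 8.** Suppose that $p(1-p)\ge36/Q$. For every $0<x\le Q-1$, there is $y>0$ with
$$(1+xy)^{1-p}\Big(1+\frac{Q-2}{Q-1}x+\frac{x}{(Q-1)y}\Big)^p\le(1+x)^{H_Q(p)}.$$

*Proof.* Put $P=p(1-p)$, $\ell=H_2(p)\ln2$, $v=1+x=e^\tau$ and $\lambda=xy$. Note that $Q\ge144$. Define
$$z=\frac{(v-1)^2}{(Q-2)v+1},\qquad F=\min_{\lambda>0}\big[(1-p)\ln(1+\lambda)+p\ln(1+z/\lambda)\big].$$
For the best $y$, the natural logarithm of the left side is
$$p\ln\frac{(Q-2)v+1}{Q-1}+F.$$
The first term is convex in $\tau$. Comparing with its values at $0$ and $\ln Q$, it is at most $\tau p\log_Q(Q-1)$. It remains to show that $F\le\tau\ell/\ln Q$.

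*Case $v\le16$.* Using $\ln(1+a)\le a$ and the monotonicity of $\sinh(\tau/2)/\tau$,
$$F\le2\sqrt{Pz}\le4\sinh(\tau/2)\sqrt{\frac{P}{Q-2}}\le2.73\,\tau\sqrt{P/Q}.$$
Also,
$$\frac{\ell}{P}-\ln\frac1P=\frac{p}{1-p}\ln\frac1p+\frac{1-p}{p}\ln\frac1{1-p}\ge1 .$$
Put $a=PQ\ge36$. Since $\ln Q=\ln(e/P)+\ln(a/e)$ and $P\le1/4$,
$$\frac{\ell}{\ln Q}\ge\frac{P\ln(4e)}{\ln(4a)}\ge\frac{2.73P}{\sqrt a}=2.73\sqrt{P/Q}.$$

*Case $16\le v\le Q$.* At $v=Q$ we have $z=1$ and $F=\ell$. It therefore suffices to show that $F/\tau$ is nondecreasing on this interval. The minimizing $\lambda$ satisfies
$$\frac{(1-p)\lambda}{1+\lambda}=\frac{pz}{\lambda+z}=:\xi .$$
We have $dF/d\ln z=\xi$ and $d\ln z/d\tau\ge1$, so it is enough to prove $F\le\xi\tau$.

Let $\Pi=(1+\lambda)(1+z/\lambda)$. The identities $1-p=\xi(1+1/\lambda)$ and $p=\xi(1+\lambda/z)$ give
$$F\le\xi(2+\ln\Pi),\qquad P=\xi^2\Pi/z,\qquad \Pi-1\le z/\xi .$$
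Since $z\le v/Q$ for $1\le v\le Q$, the last two relations imply
$$\sqrt\Pi-\frac1{\sqrt\Pi}\le\sqrt{z/P}\le\frac{\sqrt v}{6}\le\frac{\sqrt v}{e}-\frac{e}{\sqrt v},$$
where the last inequality uses $v\ge16$. Thus $\Pi\le v/e^2$, and $F\le\xi\tau$. ∎
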